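# Positive Forman Curvature of Cellular Sheaves, Fibering and the Square of the Stretch Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which triangulated spaces carry a rank-one cellular sheaf of positive Forman Ricci curvature, and with which holonomy. If the holonomy is orthogonal, the complex must be simply connected. Otherwise Myers' theorem fails, and the directions of holonomy that occur over a finitely presented group form exactly its Bieri–Neumann–Strebel invariant. Hence a closed orientable 3-manifold carries such a sheaf if and only if it is the sphere or fibers over the circle. For hyperbolic 3-manifolds we determine the possible moduli of the holonomy completely. Along a fibration with stretch factor $\lambda$, holonomy $\mu>1$ admits positive curvature on some triangulation if and only if $\mu>\lambda^2$. The lower bound comes from a fixed point theorem for actions by homotheties on CAT(0) spaces, which rests on Heron's formula and fails for polygonal complexes.

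## 1 Introduction

Positive Ricci curvature constrains a closed manifold in two classical ways. By Bochner's theorem its first real cohomology vanishes, and by Myers' theorem its fundamental group is finite. Forman [7] defined a Ricci curvature on the edges of a weighted cell complex and proved analogues of both. Guadagnuolo, Borgi, Thanou and Liò [10] recently extended this curvature to cellular sheaves, together with the Bochner theorem. They observe that isomorphic sheaves can have curvatures of opposite signs. The meaningful property of a sheaf is therefore that *some* presentation of it is positively curved.

We determine what this property means for *line sheaves*, whose stalks are one-dimensional and whose restriction maps are invertible. Locally, a line sheaf is one of Forman's systems of weights. Globally it has an extra feature: the weights may be rescaled on going around a loop. The logarithm of the rescaling is a class $\chi\in H^1(X;\mathbb R)$, the *character* of the sheaf. This feature already breaks Myers' theorem on a circle, where every nonzero character admits positive curvature. Two questions arise. The first is *topological*: what replaces the finiteness of the fundamental group? The second is *quantitative*: how much holonomy does positive curvature require?

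The answer to the first is *fibering*. For $\chi=0$, a positively curved simplicial complex is simply connected (Theorem 3.1). For $\chi\ne0$, a positive multiple of $\chi$ admits positive curvature on some complex with fundamental group $G$ exactly when $\chi$ lies in the Bieri–Neumann–Strebel invariant $\Sigma^1(G)$ (Theorem 5.2). Among closed orientable 3-manifolds, this singles out $S^3$ and the surface bundles over the circle (Theorem 6.1).

Our main result answers the second question for closed orientable hyperbolic 3-manifolds (Theorem 6.2). The characters of positively curved line sheaves, over all triangulations, are exactly the fibered classes of *entropy less than* $1/2$. On the ray of a fibration with stretch factor $\lambda$, this says that the holonomy must exceed $\lambda^2$. The Bochner theorem of [10], by comparison, excludes only the finitely many points of the ray at which the first cohomology is nonzero.

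### 1.1 Related work

The topological consequences of positive Forman curvature known to us are the vanishing theorems of [7] and [10, Proposition 5.1], Forman's Myers theorem, and the diameter bounds of Jost and Münch [14]. The last two concern globally defined weights, that is, $\chi=0$. Positively curved polytopes with unit weights are studied in [4], and Knill [16] obtains simple connectivity from an unweighted sectional curvature condition. The invariant $\Sigma^1$ is known to be related to rank-one cohomology [21] and to the zeros of closed one-forms [5]. We are not aware of an earlier link between Forman curvature and either $\Sigma^1$ or stretch factors.

Several of our tools are borrowed. The $\ell^\infty$ contraction used in Section 3 is due to Jost and Münch, and Lemma 4.1 is a variant of their duality [14, Theorem 4.3]. Theorem 3.1 adapts Synge's shortest-loop argument. Combinatorial harmonic maps give fixed point theorems for isometric actions under spectral conditions on links [13], and Euclidean cones are used to truncate CAT(0) metrics in [19]. The rescaling in Section 5 follows Forman's discrete Witten deformation [6]. Section 6 uses the layered triangulations of Agol [1] and Guéritaud [11], with a transition matrix similar to those of [17, 18]. The main new ingredient is the corner function (4.3).

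### 1.2 Organization of the paper

Section 2 sets up line sheaves and states the results we quote on 3-manifolds. Sections 3 and 4 prove the topological and the quantitative obstructions. Section 5 constructs positively curved sheaves, and Section 6 shows that obstruction and construction match in dimension three. Section 7 lists open problems. Three deferred proofs are in Appendix A.

## 2 Background

We first express the curvature of a line sheaf through weights on the universal cover, and then collect the topological facts used later.

### 2.1 Line sheaves and their curvature

Throughout, $X$ is a finite connected simplicial complex, $\widetilde X$ is its universal cover, and $G$ is the deck group. We identify $H^1(X;\mathbb R)$ with $\operatorname{Hom}(G,\mathbb R)$. A function $u$ on a $G$-set has *type* $\chi$ if $u(g\sigma)=e^{-\chi(g)}u(\sigma)$ for all $g\in G$. Invariant quantities on $\widetilde X$ are regarded as quantities on $X$.

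**Definition 2.1 (Line sheaf and curvature [10]).** A line sheaf $\mathcal F$ assigns a nonzero real number $\mathcal F_{\sigma\trianglelefteq\tau}$ to each inclusion of simplices, multiplicatively along chains of inclusions. Its coboundary $\delta_k$ has entries $\epsilon_{\sigma\tau}\mathcal F_{\sigma\trianglelefteq\tau}$, where $\epsilon_{\sigma\tau}$ is the incidence sign. With $H:=\delta_0\delta_0^\top+\delta_1^\top\delta_1$, its Forman Ricci curvature is:
$$\mathrm{Ric}(e):=H_{ee}-\sum_{e'\ne e}|H_{ee'}|.$$
The sheaf is *positively curved* if $\mathrm{Ric}(e)>0$ on every edge.

If $e,e'$ meet at $v$ and span a triangle $\tau$, the products $\mathcal F_{v\trianglelefteq e}\mathcal F_{v\trianglelefteq e'}$ and $\mathcal F_{e\trianglelefteq\tau}\mathcal F_{e'\trianglelefteq\tau}$ have the same sign. Replacing all restriction maps by their absolute values therefore preserves the curvature, and we assume that they are positive.

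Since $\widetilde X$ is simply connected, there is a positive function $\omega$ on its simplices, unique up to scale, with $\mathcal F_{\sigma\trianglelefteq\tau}=\omega_\sigma/\omega_\tau$. It has some type $\chi$, the *character* of $\mathcal F$. Conversely, every positive function of type $\chi$ defines a line sheaf. We call $e^{\chi}$ the holonomy.

Put $m_\sigma:=\omega_\sigma^{-2}$, and $m_\sigma:=0$ when $\sigma$ is not a simplex. For an edge $e=uv$, and for distinct edges $va,vb$:
$$H_{ee}=\frac{m_e}{m_u}+\frac{m_e}{m_v}+\sum_{z\notin e}\frac{m_{uvz}}{m_e},\qquad |H_{va,vb}|=\omega_{va}\omega_{vb}\Bigl|\frac{m_{va}m_{vb}}{m_v}-m_{vab}\Bigr|. \tag{2.1}$$
All other entries vanish, because any two sides of a triangle meet.

**Definition 2.2 (Positive characters).** $\mathcal P(X)\subseteq H^1(X;\mathbb R)$ is the set of characters of positively curved line sheaves on $X$. For a closed 3-manifold $M$, $\mathcal P(M)$ is the union of these sets over all triangulations of $M$.

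The set $\mathcal P(X)$ is open. Indeed, if $\omega$ is kept fixed on orbit representatives, the curvature depends continuously on $\chi$.

### 2.2 The Bieri–Neumann–Strebel invariant and fibered 3-manifolds

For a finitely generated group $G$, the set $\Sigma^1(G)$ consists of the nonzero $\chi\in\operatorname{Hom}(G,\mathbb R)$ such that $\{\chi\ge0\}$ spans a connected subgraph of the Cayley graph. It does not depend on the finite generating set [2, 22].

Let $M$ be a closed connected orientable 3-manifold, and $G=\pi_1M$. We use the following known results.

**(F1)** $\Sigma^1(G)$ is the set of classes of nowhere vanishing closed one-forms ([2, Theorem E], with the Poincaré conjecture [20]). It is nonempty if and only if $M$ fibers over the circle [25].

**(F2)** Suppose that $M$ is hyperbolic. Then $\Sigma^1(G)$ is a disjoint union of open convex cones. Each primitive integral class $\phi\in\Sigma^1(G)$ comes from a fibration whose monodromy is pseudo-Anosov, with a stretch factor $\lambda(\phi)>1$ [24, 8]. Every class in the cone of $\phi$ is positive on the closed orbits of the suspension flow, oriented so that $\phi$ is positive on them [8]. The function $\log\lambda(\phi)$ extends to a continuous function $\operatorname{ent}\colon\Sigma^1(G)\to(0,\infty)$, homogeneous of degree $-1$ [9, Theorem E].

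For such a $\phi$, write $M=(S\times\mathbb R)/\bigl((p,t)\sim(f(p),t+1)\bigr)$ and $\lambda=\lambda(\phi)$. The closed surface $S$ has a singular flat metric in which $f$ divides widths by $\lambda$ and multiplies heights by $\lambda$. The group $G$ acts on $\widetilde S$, the space of flow lines of $\widetilde M$, and $g$ multiplies widths by $\lambda^{-\phi(g)}$.

**(F3)** The vertical leaves of $\widetilde S$, with distance measured by width, form a real tree $T$ on which $\pi_1S=\ker\phi$ has unbounded orbits [15, Chapter 11].

**(F4)** There are triangulations $\mathcal T_0,\dots,\mathcal T_n=f(\mathcal T_0)$ of $S$, not necessarily simplicial, by Euclidean triangles with vertices at the singularities and with no vertical sides. Each arises from the previous one by flipping an edge that is the widest side of both adjacent triangles ([1]; in this form, [11, Proposition 2.1 and Remark 2.2]).

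## 3 A Myers Theorem for Line Sheaves

This section gives the topological obstructions. They take different forms for zero and for nonzero character.

### 3.1 Orthogonal holonomy

**Theorem 3.1 (Simple connectivity).** If $0\in\mathcal P(X)$, then $X$ is simply connected.

*Proof.* The function $\omega$ descends to $X$, and we regard $\omega_e$ as the length of $e$. Set $q(u,z):=m_{uz}/m_u$ if $uz$ is an edge, and $q(u,z)=\omega_{uz}:=0$ otherwise. For $e=uv$, set $r(e,z):=m_{uvz}/m_e$ if $z\notin e$, and $r(e,u):=q(v,u)$, $r(e,v):=q(u,v)$. Then $r(e,z)>0$ only if $e$ lies in the closed star of $z$, and (2.1) becomes:
$$\omega_e\,\mathrm{Ric}(e)=\sum_z\Bigl(r(e,z)\,\omega_e-|q(u,z)-r(e,z)|\,\omega_{uz}-|q(v,z)-r(e,z)|\,\omega_{vz}\Bigr). \tag{3.1}$$

Suppose that $X$ has a noncontractible closed edge path. Take a shortest one, with edges $e_i=v_iv_{i+1}$, and sum (3.1) along it. Fix $z$ and write $r_i:=r(e_i,z)$. By the triangle inequality, the contribution of $z$ is at most:
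$$\sum_i r_i\,\omega_{e_i}-\sum_i|r_i-r_{i-1}|\,\omega_{v_iz}. \tag{3.2}$$

For $t>0$, the edges with $r_i>t$ lie in the closed star of $z$, which is contractible. So they do not make up the whole loop, and they split into maximal arcs. The quantity (3.2) is the integral over $t>0$ of the sum, over these arcs $v_a\cdots v_b$, of:
$$\operatorname{length}(v_a\cdots v_b)-\omega_{v_az}-\omega_{v_bz}.$$
Replacing an arc by the path $v_azv_b$ preserves the homotopy class of the loop, so each such term is nonpositive by minimality. Hence $\sum_i\omega_{e_i}\mathrm{Ric}(e_i)\le0$, a contradiction. ∎

### 3.2 Nonorthogonal holonomy

**Theorem 3.2 (Myers theorem with holonomy).** $\mathcal P(X)\setminus\{0\}\subseteq\Sigma^1(G)$.

*Proof.* Let $\omega$ define a positively curved sheaf of character $\chi\neq0$, and let $H$ act on bounded 1-cochains of $\widetilde X$. For small $\varepsilon>0$, the $\ell^\infty$ operator norm of $I-\varepsilon H$ is $1-\varepsilon\min\mathrm{Ric}<1$. Thus $H$ has the bounded inverse $\varepsilon\sum_k(I-\varepsilon H)^k$. On cocycles $H=\delta_0\delta_0^\top$, so $H$ preserves cocycles, and so does $H^{-1}$. Every bounded cocycle therefore satisfies $c=\delta_0(\delta_0^\top H^{-1}c)$.

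Let $d_\omega$ be the path metric with edge lengths $\omega_e$, and let $F:=d_\omega(u,\cdot)$ for a vertex $u$. The cocycle $c:=\delta_0(F/\omega)$ has entries $\pm(F(a)-F(b))/\omega_{ab}$, so $\|c\|_\infty\le1$. The kernel of $\delta_0$ is spanned by $1/\omega$. Hence $|F-\text{const}|\le C\omega$, where $C:=\|\delta_0^\top H^{-1}\|$. Evaluating at $u$ and at another vertex $v$ gives:
$$d_\omega(u,v)\le C(\omega_u+\omega_v). \tag{3.3}$$

Choose representatives of the vertex orbits, and let $g_v\in G$ carry a representative to $v$. The elements $g_u^{-1}g_v$, for edges $uv$, form a finite symmetric generating set, and $\chi(g_v)+\log\omega_v$ is bounded. By (3.3), any two vertices with $\chi(g_v)\ge0$ are joined by a path of uniformly bounded length, along which $\omega$ is then uniformly bounded. So there is $R$ such that any two elements of $\{\chi\ge0\}$ are joined in the Cayley graph within $\{\chi\ge-R\}$.

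Take a generator $g_0$ with $\chi(g_0)>0$, and $k\geq0$ with $k\chi(g_0)\ge R$. If $\chi(g)\ge0$, join $1$ to $g_0^{-k}gg_0^k$ within $\{\chi\ge-R\}$, and translate this path by $g_0^k$. It now joins $g_0^k$ to $gg_0^k$ within $\{\chi\ge0\}$. These endpoints are joined to $1$ and to $g$ by $g_0$-edges within the same set. ∎

## 4 A Fixed Point Theorem

We now bound the size of the character. The Bochner technique tests the curvature against a harmonic cochain. In a simplicial complex $H$ couples only edges that meet at a corner, and this allows a larger family of test objects.

### 4.1 The corner inequality

**Lemma 4.1 (Corner inequality).** Let $\omega$ have type $\chi$, and let $x\ge0$ be a function of type $\chi$ on the edges of $\widetilde X$. Let $B_v(a,b)$ be a function of type $2\chi$, defined for neighbours $a,b$ of $v$ and symmetric in them. Suppose that $B_v(a,a)=x_{va}^2$ and $|B_v(a,b)|\le x_{va}x_{vb}$. Then, with outer sums over the simplices of $X$:
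$$\begin{aligned}\sum_e\mathrm{Ric}(e)\,m_ex_e^2\le{}&\sum_v\frac1{m_v}\sum_{a,b}m_{va}m_{vb}B_v(a,b)\\&+\sum_{uvw}m_{uvw}\bigl(x_{uv}^2+x_{vw}^2+x_{uw}^2-2B_u(v,w)-2B_v(u,w)-2B_w(u,v)\bigr).\end{aligned} \tag{4.1}$$

*Proof.* Since $m$ has type $-2\chi$, every summand is invariant. By (2.1), the right side equals $\sum_eH_{ee}m_ex_e^2$ plus one term for each unordered pair of distinct edges $e=va$, $e'=vb$. That term is:
$$2\Bigl(\frac{m_em_{e'}}{m_v}-m_{vab}\Bigr)B_v(a,b)\ge-2|H_{ee'}|\sqrt{m_em_{e'}}\,x_ex_{e'}\ge-|H_{ee'}|\bigl(m_ex_e^2+m_{e'}x_{e'}^2\bigr).$$
Summing gives (4.1). ∎

### 4.2 Actions by homotheties

We say that $G$ acts on a metric space $(Z,d)$ *with ratio* $e^{-\psi}$ if $d(gp,gq)=e^{-\psi(g)}d(p,q)$ for all $g,p,q$.

**Lemma 4.2 (Harmonic map and variance).** Let $\omega$ have type $\chi\ne0$, and let $G$ act with ratio $e^{-\chi/2}$ on a nonempty complete CAT(0) space $Z$. There are an equivariant map $h$ from the vertices of $\widetilde X$ to $Z$, and a function $s\ge0$ of type $\chi$ on these vertices, such that for every $v$:

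1. $h_v$ minimizes $z\mapsto\sum_am_{va}\,d(z,h_a)^2$;
2. $\sum_am_{va}\bigl(d(h_v,h_a)^2+s_a-s_v\bigr)=0$.

Here $a$ runs over the neighbours of $v$. The proof is in Appendix A.

**Theorem 4.1 (Fixed point theorem).** Let $0\ne\chi\in\mathcal P(X)$. Every action of $G$ with ratio $e^{-\chi/2}$ on a nonempty complete CAT(0) space has a fixed point.

*Proof.* Take a positively curved sheaf of character $\chi$, and take $h,s$ from Lemma 4.2. Write $D_{ab}:=d(h_a,h_b)^2$. For neighbours $a,b$ of $v$, use the Alexandrov angle to define:
$$\langle a,b\rangle_v:=\sqrt{D_{va}D_{vb}}\,\cos\angle_{h_v}(h_a,h_b),$$
read as zero if $D_{va}D_{vb}=0$. We have:
$$2\langle a,b\rangle_v\ge D_{va}+D_{vb}-D_{ab},\qquad \sum_am_{va}\langle a,b\rangle_v\le0. \tag{4.2}$$
The first inequality is the CAT(0) law of cosines [3, Chapter II.1]. The second follows from Lemma 4.2(1) and the first variation formula [3, II.3.6], applied along the geodesic from $h_v$ to $h_b$.

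Define:
$$y_v(a):=D_{va}+s_a-s_v,\qquad B_v(a,b):=4s_v\langle a,b\rangle_v+y_v(a)\,y_v(b). \tag{4.3}$$
The diagonal values are:
$$B_v(a,a)=D_{va}^2+2D_{va}(s_v+s_a)+(s_v-s_a)^2. \tag{4.4}$$
They are symmetric in $v$ and $a$, so $x_{va}:=\sqrt{B_v(a,a)}$ is a function on edges. It has type $\chi$, and $x_{va}\ge D_{va}$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives $|B_v(a,b)|\le x_{va}x_{vb}$. Thus Lemma 4.1 applies, and we show that both sums on its right side are nonpositive.

*Vertices.* By (4.2) and Lemma 4.2(2):
$$\sum_{a,b}m_{va}m_{vb}B_v(a,b)=4s_v\sum_{a,b}m_{va}m_{vb}\langle a,b\rangle_v+\Bigl(\sum_am_{va}y_v(a)\Bigr)^2\le0.$$

*Triangles.* Label the vertices $1,2,3$, and let $D_i=d_i^2$ be the value of $D$ on the side opposite $i$. For $\{i,j,k\}=\{1,2,3\}$, the first inequality in (4.2) and $s_i\ge0$ give:
$$B_i(j,k)\ge D_jD_k+s_i(D_j+D_k-2D_i)+s_jD_j+s_kD_k+(s_j-s_i)(s_k-s_i).$$
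Summing over the three corners:
$$2\sum_iB_i(j,k)\ge2\sum_{j<k}D_jD_k+2\sum_iD_i(s_j+s_k)+\sum_{j<k}(s_j-s_k)^2.$$
Subtract this from the sum of (4.4) over the three sides. Every term containing $s$ cancels, and Heron's expression remains:
$$\begin{aligned}\sum_{j<k}x_{jk}^2-2\sum_iB_i(j,k)&\le\sum_iD_i^2-2\sum_{j<k}D_jD_k\\&=-(d_1+d_2+d_3)(d_2+d_3-d_1)(d_1+d_3-d_2)(d_1+d_2-d_3).\end{aligned}$$
This is nonpositive by the triangle inequality.

Since $\mathrm{Ric}>0$, inequality (4.1) forces $x=0$, hence $D=0$ on every edge. So $h$ is constant, and by equivariance its value is a fixed point. ∎

**Remark 4.1 (Origin of the corner function).** For $Z=\mathbb R$, the moments $Q_v=(1,h_v,h_v^2+s_v)$ form a harmonic map into a Lorentz cone. Up to a constant, $B_v(a,b)$ is the Lorentzian product of $Q_v\wedge Q_a$ and $Q_v\wedge Q_b$. This product is indefinite, but it is semidefinite on the edges at any one vertex. In a simplicial complex nothing more is needed.

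Theorem 4.1 concerns one ratio at a time. Replacing the metric by a fractional power, realized inside a larger CAT(0) space, excludes a whole interval of characters.

**Corollary 4.1 (Square law).** Let $\phi\colon G\to\mathbb Z$ be a nonzero homomorphism and $\lambda>1$. Suppose that $G$ acts with ratio $\lambda^{-\phi}$ on a CAT(0) space $T$, and that $\ker\phi$ has unbounded orbits. Then $t\phi\notin\mathcal P(X)$ for $0<t\le2\log\lambda$.

The proof is in Appendix A.

## 5 Constructing Positive Curvature

Heron's expression is positive on three lengths that violate the triangle inequality. This section turns such violations into positive curvature.

### 5.1 Tapers

Let $Y$ be a simply connected regular CW complex on which $G$ acts cellularly, permuting the cells freely with finitely many orbits.

**Definition 5.1 (Taper).** A *taper of type* $\psi$ is a function $\ell\ge0$ of type $\psi$ on the edges of $Y$ such that:

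- **(T1)** In the graph $\Gamma\subseteq Y/G$ formed by all vertices and by the edges with $\ell=0$, each component contains exactly one cycle, and $\psi$ is nonzero on it.
- **(T2)** Each edge $e$ with $\ell(e)>0$ *dominates* a 2-cell, meaning that $e$ is a side of the cell and $\ell(e)$ exceeds the sum of $\ell$ over its other sides.

**Lemma 5.1 (Subdivision).** If $Y$ has a taper of type $\psi$, so does its barycentric subdivision.

The proof is in Appendix A.

**Theorem 5.1 (From tapers to curvature).** If $Y$ has a taper of type $\psi$, then $2\psi\in\mathcal P(X)$ for some triangulation $X$ of $Y/G$.

*Proof.* After one barycentric subdivision $Y/G$ is a $\Delta$-complex, and after two more it is a simplicial complex $X$. By Lemma 5.1 we may assume that $Y=\widetilde X$. Put $\chi:=2\psi$.

*The graph $\Gamma$.* Orient each cycle of $\Gamma$. On each of its edges, take the restriction map from the tail to be $\alpha$ and the one from the head to be $\alpha^{-1}$, with $\alpha>0$ chosen to produce the holonomy prescribed by $\chi$. By (T1) we have $\alpha\ne1$, so the curvature of the cycle is $(\alpha-\alpha^{-1})^2>0$.

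Attach the remaining edges of $\Gamma$ one at a time as pendant edges, with restriction map $\varepsilon$ from the old vertex and $1$ from the new one. The new edge has curvature $1+O(\varepsilon)$, and the other curvatures change by $O(\varepsilon)$. Taking $\varepsilon$ small at each step gives a positively curved sheaf on $\Gamma$ with character $\chi|_\Gamma$. It is described by a function $\omega$ of type $\chi$ on the preimage of $\Gamma$.

*The other cells.* For each edge $e\notin\Gamma$, choose equivariantly a triangle $\tau(e)$ that it dominates. Distinct edges receive distinct triangles. Given invariant numbers $\xi_e>0$ and a parameter $R$, set:
$$\omega_e:=R\,\ell(e)^2,\qquad\omega_{\tau(e)}:=R\,\ell(e)^2/\sqrt{\xi_e}.$$
On all remaining cells, let $\omega$ be $R^2$ times a fixed positive function of type $\chi$.

As $R\to\infty$, two families of entries of $\delta_0$ and $\delta_1$ stay constant: those inside $\Gamma$, and those from an edge outside $\Gamma$ to a chosen triangle. All other entries tend to zero. So on $\Gamma$ the curvature tends to the positive values found above.

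Outside $\Gamma$ the curvature tends to $N\xi$, for a square matrix $N$ indexed by the edges of $X$ not in $\Gamma$. Let $\tau(e)$ have sides $e,e',e''$, and put $b:=\ell(e')^2/\ell(e)^2$ and $c:=\ell(e'')^2/\ell(e)^2$. The limiting restriction maps into $\tau(e)$ are $\sqrt{\xi_e}\,(1,b,c)$, so the column of $e$ has the entries:
$$N_{ee}=1-b-c,\qquad N_{e'e}=b(b-1-c),\qquad N_{e''e}=c(c-1-b),$$
where sides in $\Gamma$ are omitted. The off-diagonal entries are nonpositive. By (T2) we have $\sqrt b+\sqrt c<1$, so the column sum is positive:
$$2(1+b^2+c^2)-(1+b+c)^2=\bigl(1-(\sqrt b+\sqrt c)^2\bigr)\bigl(1-(\sqrt b-\sqrt c)^2\bigr)>0. \tag{5.1}$$
Thus $N=(I-K)\Lambda$, where $\Lambda$ is a positive diagonal matrix and $K$ is a nonnegative matrix with column sums less than $1$. The vector $\xi:=\Lambda^{-1}\sum_{j\ge0}K^j\mathbf 1$ is positive and satisfies $N\xi=\mathbf 1$. With this choice, the sheaf is positively curved for large $R$. ∎

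### 5.2 The converse of the Myers theorem

**Theorem 5.2 (Curvature characterization of $\Sigma^1$).** Let $G$ be finitely presented and $0\ne\chi\in\operatorname{Hom}(G,\mathbb R)$. Then $\chi\in\Sigma^1(G)$ if and only if $t\chi\in\mathcal P(X)$ for some $t>0$ and some finite connected simplicial complex $X$ with fundamental group $G$.

*Proof.* One direction is Theorem 3.2. For the other we use the relations of the $\Sigma^1$-criterion [22]. Choose nontrivial generators $g_0,\dots,g_k$ with $\chi(g_0)>0$. Form the Cayley graph with one edge $(g,gg_j)$ for each $g$ and $j$. Set $\ell=0$ on the $g_0$-edges, and for $j\ge1$ set:
$$\ell(g,gg_j):=\exp\bigl(-t\min\{\chi(g),\chi(gg_j)\}\bigr).$$
This function has type $t\chi$ and satisfies (T1).

Fix $j\ge1$ and put $c:=\min\{0,\chi(g_j)\}$. The set $\{\chi\ge c+\chi(g_0)\}$ is a translate of $\{\chi\ge0\}$, so it is connected, and it contains $g_0$ and $g_jg_0$. This gives a path from $1$ to $g_j$ of $\ell$-length at most $Le^{-t(c+\chi(g_0))}$, with $L$ independent of $t$. For large $t$ this is less than $e^{-tc}=\ell(1,g_j)$.

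After its loops are erased, this path and the edge $(1,g_j)$ form an embedded cycle. Attach a free orbit of 2-cells along it, for each $j\geq1$, so that (T2) holds. Since $G$ is finitely presented, finitely many further free orbits of 2-cells, attached along embedded cycles, make the complex simply connected. Theorem 5.1 now gives $2t\chi\in\mathcal P(X)$. ∎

### 5.3 Comparison with polygonal complexes

The curvature of [7, 10] is defined, by the formula of Definition 2.1, on all quasiconvex regular cell complexes. The square law does not extend to them.

**Example 5.1 (Positive curvature that no triangulation retains).** Let $C_0,C_1,C_2$ be cycles of lengths $3,9,3$. Join $C_0$ to $C_1$ by an annulus of three hexagons, each with one side on $C_0$ and three on $C_1$. Join $C_1$ to $C_2$ by the mapping cylinder of the triple cover, made of nine squares. Join $C_2$ back to $C_0$ by an annulus of three squares, preserving orientations. The resulting complex is quasiconvex. Its fundamental group is $G=\langle a,g\mid g^{-1}ag=a^3\rangle$, where $g$ goes once through the three layers. Let $\phi(g)=1$, $\phi(a)=0$ and $\chi:=(\log8)\phi$.

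The group acts on $\mathbb R$ by $a(p)=p+1$ and $g(p)=p/3$. Since $8<3^2$, Corollary 4.1 shows that no simplicial complex with this fundamental group has $\chi\in\mathcal P(X)$.

On the polygonal complex, run the proof of Theorem 5.1 without subdividing. Let $\Gamma$ consist of the edges between the circles; it satisfies (T1). Let $\ell^2$ be constant on each lifted circle, and let it decrease by the factors $b,b',b'$ across the three layers, where $b=2/15$ and $b'^2=15/16$. Then $bb'^2=1/8$, so $\ell^2$ has type $\chi$. Assign to each circle edge the 2-cell following it. The off-diagonal entries of $N$ are again nonpositive. The column sums are $(1-b')^2>0$ for the squares and $2(1+3b^2)-(1+3b)^2>0$ for the hexagons. So this complex carries a positively curved line sheaf of character $\chi$.

## 6 Three-Manifolds

On a surface bundle, a sequence of flips produces tapers. For pseudo-Anosov monodromy, the flips of (F4) produce them up to the bound of Corollary 4.1.

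### 6.1 Layered cell structures

Let $M$ be the mapping torus of a homeomorphism $f$ of a closed orientable surface $S$, with fibered class $\phi$. Let $\mathcal T_0,\dots,\mathcal T_n=f(\mathcal T_0)$ be triangulations of $S$ related by successive flips, in which no edge is a contractible loop.

Give $S\times[0,1]$ the product cell structure of $\mathcal T_0$. Stack one flattened tetrahedron on its top for each flip, and glue the top, now triangulated by $f(\mathcal T_0)$, to the bottom by $f^{-1}$. This is a cell structure on $M$. Its lift $Y$ to $\widetilde M$ is regular, because the vertices of every lifted cell are distinct.

The edges $\{p\}\times[0,1]$ form disjoint cycles through all the vertices of $M$. Call their union $\Gamma$, and call the other edges *fiber edges*. As the layers of $Y$ are built upwards, each fiber edge $e$ is eventually covered, either by a tetrahedron that flips it or by the square $e\times[0,1]$ of the next product layer. Choose $\tau(e)$ equivariantly to be one of the two lower triangles of that tetrahedron, or that square.

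Write $e\to e'$ if $e'\ne e$ is a fiber edge of $\tau(e)$, and set:
$$(Au)(e):=\sum_{e\to e'}u(e').$$
Let $\rho(\psi)$ be the spectral radius of $A$ on the finite-dimensional space of functions of type $\psi$ on fiber edges. Call $g\in G$ a *return* if there is a chain $e_0\to\cdots\to e_k=ge_0$ with $k\ge1$. Each edge of a chain is covered strictly later than its predecessor, so $\phi$ is positive on returns.

**Lemma 6.1 (Transition matrix).**

(a) If $\rho(\psi)<1$ and $\psi$ is nonzero on the cycles of $\Gamma$, then $2\psi\in\mathcal P(M)$.

(b) If $\eta\in H^1(M;\mathbb R)$ is positive on all returns, there is $c>0$ such that $\rho(\psi+t\eta)\le e^{-ct}\rho(\psi)$ for all $\psi$ and all $t\ge0$.

*Proof.* (a) Take a positive $u$ of type $\psi$. Put $\ell:=\sum_{k\ge0}A^ku$ on fiber edges and $\ell:=0$ on the others. On fiber edges $\ell=u+A\ell>A\ell$, so $\ell$ is a taper, and Theorem 5.1 applies.

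(b) The trace of $A^k$ on functions of type $\psi$ is $\sum e^{-\psi(g)}$, summed over the chains $e_0\to\cdots\to e_k=ge_0$ that start at orbit representatives. These chains are the closed walks of length $k$ in a finite directed graph. Each decomposes into simple cycles, of which there are finitely many, so $\eta(g)\ge ck$ for a uniform $c>0$. The claim follows from $\rho=\limsup_k(\operatorname{tr}A^k)^{1/k}$. ∎

**Theorem 6.1 (Fibering).** A closed connected orientable 3-manifold $M$ has a triangulation carrying a positively curved line sheaf if and only if $M=S^3$ or $M$ fibers over the circle.

*Proof.* If the character is zero, then $M=S^3$ by Theorem 3.1 and the Poincaré conjecture. Otherwise $M$ fibers, by Theorem 3.2 and (F1).

Conversely, the constant sheaf on the boundary of the 4-simplex has $H=5I$. Now let $M$ fiber with connected fiber $S$. If $S$ is a sphere, then $M=S^2\times S^1$, and we take a simplicial $\mathcal T_0$ and $n=0$. Otherwise, isotope $f$ to fix a point, and take a triangulation $\mathcal T_0$ with that point as its only vertex. Its edges are essential loops, and up to isotopy it is joined to $f(\mathcal T_0)$ by flips [12]. In both cases Lemma 6.1(b), with $\psi=0$ and $\eta=\phi$, gives $\rho(t\phi)<1$ for large $t$. Part (a) concludes. ∎

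### 6.2 The sharp threshold

**Theorem 6.2 (Classification of positive characters).** Let $M$ be a closed connected orientable hyperbolic 3-manifold. Then:
$$\mathcal P(M)=\bigl\{\chi\in\Sigma^1(\pi_1M):\ \operatorname{ent}(\chi)<\tfrac12\bigr\}.$$
In particular, let $\phi$ be a primitive fibered class with stretch factor $\lambda$, and let $\mu>1$. Some triangulation of $M$ carries a positively curved line sheaf with holonomy $\mu^{\phi}$ if and only if $\mu>\lambda^2$.

*Proof. Necessity.* Let $\chi\in\mathcal P(X)$ for a triangulation $X$ of $M$. By Theorems 3.1 and 3.2, $\chi\in\Sigma^1(G)$. Suppose that $\operatorname{ent}(\chi)\ge1/2$. Since $\mathcal P(X)$ is open, we can shrink $\chi$ slightly and then move it to a nearby rational ray. By (F2), this gives a class $t\phi\in\mathcal P(X)$ with $\phi$ primitive and fibered, $t>0$, and $\operatorname{ent}(t\phi)>1/2$. The last inequality says that $t<2\log\lambda(\phi)$. This contradicts Corollary 4.1, applied to the tree of (F3).

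*Sufficiency.* Let $\chi$ lie in a fibered cone $\mathcal C$, with $\operatorname{ent}(\chi)<1/2$. Put $\psi:=\chi/2$, so that $\operatorname{ent}(\psi)<1$. The class $\operatorname{ent}(\psi)\psi$ has entropy $1$, and $\psi-\operatorname{ent}(\psi)\psi\in\mathcal C$. By continuity there is a nearby class $\psi_0$ of entropy $1$, on a rational ray of $\mathcal C$, with $\eta:=\psi-\psi_0\in\mathcal C$. Write $\psi_0=(\log\lambda)\phi$, with $\phi$ primitive and $\lambda=\lambda(\phi)$.

Build the layered cell structure of $\phi$ from the triangulations of (F4). Their edges are geodesics and $\widetilde S$ is CAT(0), so none of them is a contractible loop. The cycles of $\Gamma$ are closed orbits of the suspension flow, so $\psi$ is nonzero on them by (F2).

Let $w(e)>0$ be the width of a fiber edge $e$. This function has type $\psi_0$. The two fiber edges of a square have equal widths. In a Euclidean triangle, the width of the widest side is the sum of the other two widths. Hence $Aw=w$, and since $w$ is positive, $\rho(\psi_0)=1$.

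We claim that $\eta$ is positive on every return $g$. Each fiber edge $e$ projects to a compact segment $I(e)$ of the tree $T$, and $e\to e'$ implies $I(e')\subseteq I(e)$. Thus $g$ maps some segment $I(e_0)$ into itself and fixes a point of it. In other words, $g$ preserves a vertical leaf of $\widetilde S$. As $\phi(g)>0$, the map $g^{-1}$ contracts this leaf, which is complete in its path metric, and so it fixes a point of $\widetilde S$. Therefore $g$ translates a flow line forwards, and represents a positive multiple of a closed orbit. By (F2), $\eta(g)>0$.

Lemma 6.1(b) now gives $\rho(\psi)=\rho(\psi_0+\eta)<1$, and Lemma 6.1(a) gives $\chi=2\psi\in\mathcal P(M)$. The final statement follows from $\operatorname{ent}\bigl((\log\mu)\phi\bigr)=\log\lambda/\log\mu$. ∎

## 7 Conclusion and Open Problems

Positive curvature of a line sheaf is a local condition that can be checked edge by edge. We have shown that it detects the Bieri–Neumann–Strebel invariant of a finitely presented group. On a closed hyperbolic 3-manifold it determines every fibration together with its stretch factor: the set $\mathcal P(M)$ is bounded by a level set of Fried's entropy, and so it can be computed from McMullen's Teichmüller polynomial [18].

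Three problems remain. First, our theorems allow the triangulation to vary, and we do not describe $\mathcal P(X)$ for a fixed $X$. Second, for a general group we determine the rays that contain positive characters, but not where on each ray these begin. This leads to the question of whether Theorem 4.1 holds for all complete metric spaces. Third, our proofs use one-dimensional stalks. It would be interesting to know whether a square law governs the matrix-valued curvature of [10].

## References

1. I. Agol, Ideal triangulations of pseudo-Anosov mapping tori, *Contemp. Math.* 560 (2011); arXiv:1008.1606.
2. R. Bieri, W. D. Neumann, R. Strebel, A geometric invariant of discrete groups, *Invent. Math.* 90 (1987).
3. M. R. Bridson, A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.
4. J. A. De Loera, J. Eddy, S. J. Robertson, J. A. Samper, Discrete curvatures and convex polytopes, arXiv:2510.11894.
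5. M. Farber, D. Schütz, Closed 1-forms in topology and dynamics, arXiv:0807.3240.
6. R. Forman, Witten–Morse theory for cell complexes, *Topology* 37 (1998).
7. R. Forman, Bochner's method for cell complexes and combinatorial Ricci curvature, *Discrete Comput. Geom.* 29 (2003).
8. D. Fried, Fibrations over $S^1$ with pseudo-Anosov monodromy, *Astérisque* 66–67 (1979), Exposé 14.
9. D. Fried, Flow equivalence, hyperbolic systems and a new zeta function for flows, *Comment. Math. Helv.* 57 (1982).
10. F. M. Guadagnuolo, A. Borgi, D. Thanou, P. Liò, A Bochner–Weitzenböck decomposition for cellular sheaf Laplacians, curvature and neural sheaf diffusion, arXiv:2610.28455.
11. F. Guéritaud, Veering triangulations and Cannon–Thurston maps, *J. Topol.* 9 (2016); arXiv:1506.03387.
12. A. Hatcher, On triangulations of surfaces, *Topology Appl.* 40 (1991).
13. H. Izeki, S. Nayatani, Combinatorial harmonic maps and discrete-group actions on Hadamard spaces, *Geom. Dedicata* 114 (2005).
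14. J. Jost, F. Münch, Characterizations of Forman curvature, arXiv:2110.04554.
15. M. Kapovich, *Hyperbolic Manifolds and Discrete Groups*, Birkhäuser, 2001.
16. O. Knill, A simple sphere theorem for graphs, arXiv:1910.02708.
17. M. P. Landry, Y. N. Minsky, S. J. Taylor, Flows, growth rates, and the veering polynomial, arXiv:2107.04066.
18. C. T. McMullen, Polynomial invariants for fibered 3-manifolds and Teichmüller geodesics for foliations, *Ann. Sci. École Norm. Sup.* 33 (2000).
19. M. Mendel, A. Naor, Expanders with respect to Hadamard spaces and random graphs, *Duke Math. J.* 164 (2015).
20. J. Morgan, G. Tian, *Ricci Flow and the Poincaré Conjecture*, AMS, 2007.
21. S. Papadima, A. I. Suciu, Bieri–Neumann–Strebel–Renz invariants and homology jumping loci, arXiv:0812.2660.
22. R. Strebel, Notes on the Sigma invariants, arXiv:1204.0214.
23. K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* 338 (2003).
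24. W. P. Thurston, A norm for the homology of 3-manifolds, *Mem. Amer. Math. Soc.* 59 (1986), no. 339.
25. D. Tischler, On fibering certain foliated manifolds over $S^1$, *Topology* 9 (1970).

## Appendix A: Additional Proofs

We restate and prove the three results deferred from Sections 4 and 5.

**Lemma 4.2 (Harmonic map and variance).** Let $\omega$ have type $\chi\ne0$, and let $G$ act with ratio $e^{-\chi/2}$ on a nonempty complete CAT(0) space $Z$. There are an equivariant map $h$ and a function $s\ge0$ of type $\chi$ such that each $h_v$ minimizes $\sum_am_{va}d(\cdot,h_a)^2$, and $\sum_am_{va}(d(h_v,h_a)^2+s_a-s_v)=0$.

*Proof.* Put $M_v:=\sum_am_{va}$ and $p_{va}:=m_{va}/M_v$. These transition probabilities are invariant. So $(Pu)_v:=\sum_ap_{va}u_a$ acts on functions of type $\chi$ as a finite irreducible nonnegative matrix. Let $u>0$ be its Perron eigenfunction, with $Pu=\beta u$. Summing over the vertices and the edges of $X$:
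$$(1-\beta)\sum_vM_vu_v^2=\sum_{va}m_{va}(u_v-u_a)^2.$$
A positive function of nonzero type is not constant, so $\beta<1$.

The equivariant maps form a nonempty complete metric space under $\operatorname{dist}(h,h'):=\max_vd(h_v,h'_v)/\sqrt{u_v}$. Let $(\Phi h)_v$ be the unique minimizer of $\sum_ap_{va}d(\cdot,h_a)^2$. Homotheties preserve these barycenters, so $\Phi h$ is equivariant. The contraction property of barycenters [23, Theorem 6.3] and Jensen's inequality give:
$$d\bigl((\Phi h)_v,(\Phi h')_v\bigr)\le\sum_ap_{va}\,d(h_a,h'_a)\le\operatorname{dist}(h,h')\sum_ap_{va}\sqrt{u_a}\le\sqrt{\beta u_v}\,\operatorname{dist}(h,h').$$
Thus $\Phi$ is a strict contraction, and its fixed point $h$ has the first property.

The function $E_v:=\sum_ap_{va}d(h_v,h_a)^2$ is nonnegative and has type $\chi$. Since $\beta<1$, the series $s:=\sum_{k\ge0}P^kE$ converges. Its sum is nonnegative and satisfies $s=E+Ps$, which is the second property. ∎

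**Corollary 4.1 (Square law).** Let $\phi\colon G\to\mathbb Z$ be nonzero and $\lambda>1$. If $G$ acts with ratio $\lambda^{-\phi}$ on a CAT(0) space $T$ and $\ker\phi$ has unbounded orbits, then $t\phi\notin\mathcal P(X)$ for $0<t\le2\log\lambda$.

*Proof.* Passing to the completion, we may assume that $T$ is complete. Since $\mathcal P(X)$ is open, it suffices to exclude $t=2\theta\log\lambda$ with $0<\theta<1$.

For $k\in\mathbb Z$, let $K_k$ be the Euclidean cone over the rescaled space $(T,\lambda^kd)$. That space is CAT(1), so $K_k$ is a complete CAT(0) space by Berestovskii's theorem [3, II.3.14]. Let $\iota_k(p)\in K_k$ be the point at radius $\lambda^{-\theta k}$ in the direction $p\in T$. Then:
$$d\bigl(\iota_k(p),\iota_k(q)\bigr)=2\lambda^{-\theta k}\sin\Bigl(\tfrac12\min\{\pi,\lambda^kd(p,q)\}\Bigr). \tag{A.1}$$
These distances are square-summable over $k\in\mathbb Z$, because $0<\theta<1$. Let $Z$ be the $\ell^2$-product of the cones, that is, the set of sequences at finite $\ell^2$-distance from $\iota(p):=(\iota_k(p))_k$. It does not depend on $p$, and it is a complete CAT(0) space.

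An element $g$ is an isometry from $(T,\lambda^kd)$ to $(T,\lambda^{k+\phi(g)}d)$, so it induces an isometry $K_k\to K_{k+\phi(g)}$. Compose this with the dilation of the cone by $\lambda^{-\theta\phi(g)}$. The resulting map sends $\iota_k(p)$ to $\iota_{k+\phi(g)}(gp)$. Together these maps define an action of $G$ on $Z$ with ratio $\lambda^{-\theta\phi}=e^{-t\phi/2}$, for which $\iota$ is equivariant.

If $d(p,q)\ge\pi\lambda^j$, then (A.1) at $k=-j$ gives $d(\iota(p),\iota(q))\ge2\lambda^{\theta j}$. So $\ker\phi$, which acts on $Z$ by isometries, has an unbounded orbit and hence no fixed point. By Theorem 4.1, $t\phi\notin\mathcal P(X)$. ∎

**Lemma 5.1 (Subdivision).** If $Y$ has a taper of type $\psi$, so does its barycentric subdivision.

*Proof.* The barycentric subdivision is obtained by replacing each cell, in order of increasing dimension, by the cone over its subdivided boundary. We treat one orbit of cells at a time. We define $\ell$ on the new edges inside one representative, and extend it to have type $\psi$.

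*Edges.* Give one half of $e$ the value $\ell(e)$ and the other half the value $0$. This either subdivides an edge of $\Gamma$ or adds a pendant edge to it, so (T1) persists. Sums along the boundaries of 2-cells are unchanged, so (T2) persists.

*Cells of dimension at least two.* Let $o$ be the cone point. Choose a spanning tree of the 1-skeleton of the boundary, with root $v_0$, and a number $\varepsilon>0$. Put $\ell(ov_0):=0$. For each other boundary vertex $v$, with parent $v'$, put:
$$\ell(ov):=\ell(ov')+\ell(v'v)+\varepsilon.$$
Then $\Gamma$ gains one pendant edge, and each other new edge $ov$ dominates the triangle $ov'v$.

It remains to consider the case where the cell being replaced is a 2-cell dominated by an edge $e$. This edge is unique. Take the spanning tree to be the rest of the boundary, a path $v_0\cdots v_k$ between the endpoints of $e$. Then:
$$\ell(ov_0)+\ell(ov_k)=\sum_{i<k}\ell(v_iv_{i+1})+k\varepsilon,$$
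which is less than $\ell(e)$ for small $\varepsilon$. So $e$ dominates the new triangle $ov_0v_k$, and (T2) persists. ∎
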